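# Among pair costs determined by job types, only weighted completion time makes transitivity redundant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambühl & Mastrolilli turned single machine precedence constrained scheduling into a vertex cover problem by showing that most transitivity constraints can be dropped when the objective is weighted completion time. We ask which other objectives allow this. Let the cost of placing one job before another be given by a finite table on job types, where types may be repeated. We prove that the constraints can always be dropped exactly when the table is a weighted completion time, with weights of either sign, plus a symmetric table. More precisely, the worst loss per pair of jobs equals the distance from such tables, up to absolute constant factors.

For every other table, the problem is NP-hard already for disjoint chains, and it has no exact semidefinite formulation of polynomial size whose constraints depend only on the order. We also show that weighted completion time itself is strongly NP-hard for oriented trees and for convex bipartite orders.

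## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs has to be sequenced on one machine. A partial order $P$ on $N$ is given, and a *schedule* is a linear extension of $P$. In the problem $1|prec|\sum w_jC_j$, job $j$ has a nonnegative length $p_j$ and weight $w_j$, and the weighted sum of the completion times is minimized. Up to a constant, this amounts to paying $p_iw_j$ whenever $i$ is placed before $j$.

The problem is strongly NP-hard [13, 15]. Polynomial algorithms were found for independent jobs by Smith [19], for rooted trees by Horn [12] and Adolphson & Hu [1], and for series-parallel orders by Lawler [13]. Interval orders are NP-hard [3]. For convex bipartite orders, Woeginger [20] gave a 1.62-approximation algorithm, and the ratio was later improved to 4/3 [3].

Ambühl & Mastrolilli [2] proved that Potts' integer program [17] keeps its optimal value when transitivity is no longer required on triples of unrelated jobs. This relaxation is due to Chudak & Hochbaum [7], and Correa & Schulz [8] had shown it to be a vertex cover problem. As a consequence, two-dimensional orders are solvable in polynomial time.

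Neither the constraints of these programs nor the vertex cover graph involve lengths or weights. The form $p_iw_j$ of the costs matters for one step of the argument, which rests on an identity for 3-cycles [2, Lemma 9]. One may therefore hope that the theorem is a case of a more general one. *For which pair costs is transitivity redundant?*

The closest earlier work is by Mastrolilli [16]. For costs that satisfy the triangle inequality, he obtains a vertex cover problem in a hypergraph, so constraints on triples remain. Two older rigidity theorems are also related. Rothkopf & Smith [18] showed that only linear and exponential delay costs admit priority index rules. In utility theory, Fishburn [9] showed that transitive skew-symmetric bilinear preferences are essentially the weighted utilities studied by Chew [6]. Our Lemma 9 is a quantitative form of this last fact. Neither theorem concerns precedence constraints or computational complexity.

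## 2 Results and Implications

A *table* is a function $c:T\times T\to\mathbb Q$ on a finite set $T$ of job types. An instance of $\mathrm{SEQ}(c)$ consists of an order $(N,P)$ and a type $\tau_j\in T$ for every job. Placing $i$ anywhere before $j$ costs $c(\tau_i,\tau_j)$, and the total is to be minimized. Any cost matrix can serve as a table. The assumption we make is that a type may occur any number of times.

The comparison between two schedules depends only on the *skew part*
$$d(s,t):=c(s,t)-c(t,s).$$
We call $d$ a *product form*, and $c$ a *product table*, if there are rationals $p_s\ge 0$ and $w_s$ with
$$d(s,t)=p_sw_t-p_tw_s\qquad\text{for all }s,t\in T.$$
Let $\mathrm{dist}(c)$ be the infimum of $\|d-d'\|:=\max_{s,t}|d(s,t)-d'(s,t)|$ over all product forms $d'$.

Write [P-IP] for Potts' program and [CH-IP] for its relaxation. Both are recalled in Section 3. Let $\mathrm{gap}(c)$ be the supremum of
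$$\frac{\mathrm{opt}\text{[P-IP]}-\mathrm{opt}\text{[CH-IP]}}{n^2}$$
over all instances of $\mathrm{SEQ}(c)$.

**Theorem 1.** *A table $c$ has $\mathrm{gap}(c)=0$ if and only if it is a product table. Moreover, every table satisfies*
$$\frac{\mathrm{dist}(c)}{1400}\le \mathrm{gap}(c)\le\frac{\mathrm{dist}(c)}{2}.$$
*Both statements remain true for the linear relaxations of the two programs, and when only instances consisting of three disjoint chains are allowed.*

The constants do not depend on the number of types. Thus a table for which transitivity is nearly redundant is uniformly close to a product table.

Theorem 1 leaves room for some other reduction to handle the remaining tables. The next result excludes this. Part (a) is essentially the theorem of [2, 8]. Part (c) needs no complexity assumption, and the formulations it refers to are defined in Section 3.

**Theorem 2.** *Let $c$ be a fixed table.*

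*(a) If $c$ is a product table, then $\mathrm{SEQ}(c)$ is solvable in polynomial time on two-dimensional orders, and these orders have exact linear formulations of size $O(n^3)$.*

*(b) If $c$ is not a product table, then $\mathrm{SEQ}(c)$ is NP-hard on disjoint chains.*

*(c) If $c$ is not a product table, then disjoint chains have no exact semidefinite formulations of polynomial size.*

As an example, suppose that several words over the alphabet $\{1,\dots,k\}$ are to be interleaved with as few inversions as possible. Here $d(s,t)=\mathrm{sgn}(s-t)$. For $k=3$ this is a product form, with $(p_s,w_s)=(0,1),(1,1),(1,0)$. For $k=4$ the matrix $d$ has rank four, while product forms have rank at most two. So the problem is polynomial for three letters and NP-hard for four. Hardness was known for general partial orders with distinct labels [4].

As a second example, suppose that one sequence must serve two scenarios, each with its own lengths and weights, and the two weighted completion times are added. Zero-one data already give a table of rank four, namely $c(1,2)=c(3,4)=1$ with all other entries zero. This problem is therefore NP-hard on chains.

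For product tables, a single extra job can destroy tractability. An order is an *oriented tree* if its Hasse diagram, without directions, is a tree. An order of height two is *convex bipartite* if its minimal jobs can be numbered so that the predecessors of every other job are consecutive.

**Theorem 3.**

*(a) The problem $1|prec|\sum w_jC_j$ is strongly NP-hard on orders that are both oriented trees and convex bipartite, and that become series-parallel when one job is deleted.*

*(b) For every fixed table $c$ that is not symmetric, $\mathrm{SEQ}(c)$ is NP-hard on oriented trees.*

We know of no earlier hardness proof for either class in (a). By (b), oriented trees remain hard for unit lengths and weights in $\{0,1\}$. Together, Theorems 2 and 3 classify all tables on three classes of orders.

| Table | Disjoint chains | Dimension two | Oriented trees |
|---|---|---|---|
| symmetric | trivial | trivial | trivial |
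| product, not symmetric | polynomial | polynomial | NP-hard |
| not product | NP-hard | NP-hard | NP-hard |

The last row extends to many more classes.

**Corollary 4.** *Let $c$ not be a product table. Let $\mathcal P$ be a class of orders closed under deleting a job and under replacing a job by a chain. Then $\mathrm{SEQ}(c)$ is polynomial on $\mathcal P$ if $\mathcal P$ has bounded width, and NP-hard otherwise.*

*Proof.* An order of width $k$ has at most $(n+1)^k$ initial sets. The cost of appending a job depends only on the set before it, so dynamic programming applies. If the width is unbounded, then $\mathcal P$ contains all antichains, hence all unions of disjoint chains. □

## 3 Preliminaries

Throughout, the indices $i,j,k$ in a constraint are distinct. The variable $\delta_{ij}$ indicates that $i$ is placed before $j$. For an instance of $\mathrm{SEQ}(c)$, Potts' program reads

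$$
\begin{aligned}
\text{[P-IP]}\qquad \min\quad &\textstyle\sum_{i\ne j}\delta_{ij}\,c(\tau_i,\tau_j) && &&(1)\\
\text{s.t.}\quad &\delta_{ij}+\delta_{ji}=1 && i,j\in N &&(2)\\
&\delta_{ij}=1 && (i,j)\in P &&(3)\\
&\delta_{ij}+\delta_{jk}+\delta_{ki}\le 2 && i,j,k\in N &&(4)\\
&\delta_{ij}\in\{0,1\} && i,j\in N. &&(5)
\end{aligned}
$$

Its feasible solutions are the schedules. In [CH-IP], Constraints (4) are kept only for triples that contain a pair of $P$. Given (2) and (3), these amount to
$$\delta_{jk}\le\delta_{ik}\quad\text{and}\quad\delta_{ki}\le\delta_{kj}\qquad (i,j)\in P,\ k\in N.\tag{6}$$
Replacing (5) by $\delta_{ij}\ge0$ gives [P-LP] and [CH-LP]. By (2), the pair $\{i,j\}$ contributes
$$c(\tau_j,\tau_i)+\delta_{ij}\,d(\tau_i,\tau_j)\tag{7}$$
to the objective. We extend $d$ bilinearly to vectors in $\mathbb Q^T$, and put $D:=\|d\|$. The unit vector of type $s$ is $e_s$, and $\mathrm{len}(y)$ is the sum of the coordinates of $y$.

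Fix a table and an order. Following [5], an *exact semidefinite formulation of size $r$* consists of

- the intersection $\mathcal S$ of an affine space with the cone of positive semidefinite $r\times r$ matrices,
- a point $X^\pi\in\mathcal S$ for every schedule $\pi$, and
- an affine function $h_\tau$ for every assignment $\tau$ of types.

It is required that $h_\tau(X^\pi)$ is the cost of $\pi$ under $\tau$, and that $\inf_{\mathcal S}h_\tau$ is the optimal cost. Diagonal matrices give *exact linear formulations*. As in [CH-LP], the constraints may depend on the order, and the types enter through the objective.

**Theorem 5.** [2, 8] *For the objective $\sum_{i\neq j}\delta_{ij}p_iw_j$ with nonnegative rational $p$ and $w$, we have* opt[P-IP] = opt[CH-IP] *and* opt[P-LP] = opt[CH-LP]. *On two-dimensional orders all four values coincide, and an optimal schedule can be found in polynomial time.*

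**Proposition 6.** *The conclusions of Theorem 5 hold for every product table.*

*Proof.* By (7), we may take the objective to be $\sum\delta_{ij}p_iw_j$ with integers $p_j\ge0$ and $w_j$. For rational $\eta>0$, put $p'_j=p_j+\eta$ and $w'_j=w_j+\lambda p'_j$, where $\lambda=\max_j|w_j|/\eta$. These numbers are nonnegative, so Theorem 5 applies to them.

The terms $\lambda p'_ip'_j$ are symmetric and contribute a constant. Apart from this constant, the new objective differs from the old one by at most $\eta n^2\max_j|w_j|$. Letting $\eta$ tend to zero gives the equalities. If this error is below $1/2$, an optimal schedule for the new data is optimal for the old data, whose costs are integers. □

This proves Theorem 2(a), with [CH-LP] as the formulation.

Our reductions start from the following problem, which contains 3-Partition and is NP-complete even for numbers given in unary [10].

*Equal Sums.* Given $m\ge2$ and positive integers $a_1,\dots,a_n\le B$ with sum $mB$, can they be split into $m$ groups of sum $B$?

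## 4 Main Lemma and Proof Overview

The proof of Theorem 5 needs lengths to be nonnegative. We show that every table outside the product class can imitate jobs of negative length.

A *signed instance* is an order together with integers $p_j$ and $w_j$ of arbitrary sign. Its objective is
$$F(\delta):=\sum_{i\ne j}\delta_{ij}p_iw_j .$$
To *replace a job by a chain* means that every job of the chain inherits its relations to the other jobs. After such replacements, a schedule $\pi$ has a *lift* $\pi'$, which runs each chain without interruption at the place of the original job.

**Lemma 7.** *Let $c$ be a fixed table. Let $I$ be a signed instance with $n$ jobs, and let $U\geq1$ be an integer with $|p_j|,|w_j|\le U$ for all $j$. Assume one of the following.*

*(A) The table $c$ is not a product table.*

*(B) The table $c$ is not symmetric, and every pair $(p_j,w_j)$ is nonnegative and nonzero.*

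*In time polynomial in $n$ and $U$, one can replace the jobs of $I$ by chains to obtain an instance $I'$ of $\mathrm{SEQ}(c)$, and compute numbers $K$ and $\Lambda>0$, such that:*

*(a) The lift of every schedule $\pi$ of $I$ has cost $K+\Lambda F(\pi)$.*

*(b) We have $\mathrm{opt}(I')\ge K+\Lambda\,(\mathrm{opt}(I)-1/8)$.*

*(c) In case (A), all replacing chains have the same length $O(n^2U^3)$. This length and $\Lambda$ depend only on $c$, $n$ and $U$.*

*Proof overview.* We first find three mixtures of types on which $d$ is cyclic, by a margin proportional to $\mathrm{dist}(c)$. We then show that a long periodic chain behaves like a single job whose type is a mixture. Three such chains give Theorem 1. The three mixtures also have a positive combination that is neutral towards each of them. By perturbing it we obtain lengths and weights of both signs, which gives Lemma 7. The details are in Sections 5 and 6.

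With negative lengths, one chain can offer the same situation to the other jobs several times. This is enough to encode load balancing.

Let $a_1,\dots,a_n$ be nonnegative integers with sum $S\ge1$, let $m\ge 2$, and put $H=S^2$. The signed instance $I(a,m)$ has a chain $X_i\prec Y_i$ for every $i$, and one further chain $Z_1\prec\dots\prec Z_{2m-1}$. The pairs (length, weight) are
$$X_i:(a_i,0),\qquad Y_i:(0,a_i),\qquad Z_t:\big((-1)^tH,\,(-1)^tH\big).$$
A job $X_i$ or $Y_i$ is *in slot $g$* if exactly $g$ of the jobs $Z_t$ precede it.

For a map $\sigma:\{1,\dots,n\}\to\{1,\dots,m\}$, let $\pi_\sigma$ be the schedule with $X_i$ in slot $2\sigma(i)-2$ and $Y_i$ in slot $2\sigma(i)-1$, each slot being sorted by index. Note that $\pi_\sigma$ does not depend on $a$. Put $\ell_s(\sigma)=\sum_{i:\sigma(i)=s}a_i$.

**Lemma 8.** *Some schedule $\pi_\sigma$ is optimal for $I(a,m)$. There is a number $F_0$, computable from $a$ and $m$ in polynomial time, such that*
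$$F(\pi_\sigma)=F_0+\tfrac12S^2+\tfrac12\sum_{s=1}^m\ell_s(\sigma)^2\qquad\text{for all }\sigma.$$

*Proof.* The jobs $Z_t$ after slot $g$ have total weight $-H$ if $g$ is even, and $0$ if $g$ is odd. Those before slot $g$ have total length $0$ if $g$ is even, and $-H$ if $g$ is odd.

Call $X_i$ *misplaced* if its slot is odd, and $Y_i$ misplaced if its slot is even. Let $\mu$ be the sum of the numbers $a_i$ over all misplaced jobs. Every schedule then has cost
$$F_0+H\mu+\sum_{i,j}a_ia_j\,[X_i\text{ precedes }Y_j].\tag{8}$$
Here $F_0$ is the cost within the chain of the $Z_t$ minus $2HS$, and the sum includes $i=j$.

For $\pi_\sigma$ we have $\mu=0$, and $X_i$ precedes $Y_j$ exactly when $\sigma(i)\le\sigma(j)$. This gives the stated formula, whose value is at most $F_0+H$.

Now take any schedule. If $\mu>0$, its cost is at least $F_0+H$. If $\mu=0$, choose $\sigma$ so that every $X_i$ with $a_i>0$ is in slot $2\sigma(i)-2$. Every $Y_j$ with $a_j>0$ then has slot at least $2\sigma(j)-1$. Hence (8) is at least $F(\pi_\sigma)$. □

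*Proof of Theorem 2(b).* For an instance of Equal Sums we have $\sum_s\ell_s(\sigma)^2\ge mB^2$, with equality exactly when all groups have sum $B$. By Lemma 8, the optimal value of $I=I(a,m)$ therefore decides the instance.

Apply Lemma 7 with $U=H$. The instance $I'$ consists of disjoint chains and has polynomial size. Since $\mathrm{opt}(I)$ is an integer, parts (a) and (b) give
$$\mathrm{opt}(I)=\big\lceil(\mathrm{opt}(I')-K)/\Lambda\big\rceil.\tag{9}$$
Thus solving $I'$ decides Equal Sums. □

## 5 Two Auxiliary Lemmas

The first lemma finds the cyclic mixtures.

**Lemma 9.** *For every table there are a product form $d'$ and nonnegative vectors $y_1,y_2,y_3\in\mathbb Q^T$ with $\mathrm{len}(y_i)\le1$ such that*
$$\min\{d(y_1,y_2),\,d(y_2,y_3),\,d(y_3,y_1)\}\ \ge\ \frac{\|d-d'\|}{151}.\tag{10}$$

*Proof.* We may assume $D>0$. Choose types $s,t$ with $d(s,t)=D$. For every type $a$, put
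$$\alpha_a=\frac{d(a,t)}D,\qquad \beta_a=\frac{d(s,a)}D,\qquad u_a=e_a-\alpha_ae_s-\beta_ae_t .$$
Then $|\alpha_a|,|\beta_a|\le1$ and $d(u_a,e_s)=d(u_a,e_t)=0$. Consequently
$$d(a,b)=D(\alpha_a\beta_b-\alpha_b\beta_a)+d(u_a,u_b).\tag{11}$$
We construct one triple from the last term of (11) and another from the points $(\alpha_a,\beta_a)$.

*First triple.* Let $R=\max_{a,b}d(u_a,u_b)$. By (11) we have $0\le R\le3D$. Choose $a,b$ attaining $R$, and put
$$x=e_s+e_t,\qquad z=e_t-e_s,\qquad \theta=\frac{R}{24D}\le\frac18 .$$
Consider the vectors
$$v_1=x,\qquad v_2=x+\tfrac12u_a+\theta z,\qquad v_3=x+\tfrac12u_b-\theta z .$$
Their coordinates $s$ and $t$ are at least $1-\frac12-\frac18$, and their other coordinates are nonnegative. Also $\mathrm{len}(v_i)\le 7/2$. Since $d(x,z)=2D$, we get
$$d(v_1,v_2)=d(v_3,v_1)=2D\theta=\frac R{12},\qquad d(v_2,v_3)=\frac R4-4D\theta=\frac R{12}.$$
For $y_i=\frac27v_i$, the minimum in (10) is therefore $R/147$.

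*Second triple.* Let $Q\subseteq[-1,1]^2$ be the convex hull of the origin and the points $(\alpha_a,\beta_a)$. Let $\rho\in[0,1]$ be the largest number with $(-\rho,-\rho)\in Q$. It is rational, and there is a rational vector $y_3\ge0$ with $\mathrm{len}(y_3)\le1$ and
$$\sum_a (y_3)_a\,(\alpha_a,\beta_a)=(-\rho,-\rho).$$
Take $y_1=e_s$ and $y_2=e_t$. Then $d(y_1,y_2)=D$ and $d(y_2,y_3)=d(y_3,y_1)=D\rho$. So the minimum in (10) is $D\rho$.

*The product form.* Put $q_a=(\alpha_a+\rho,\beta_a+\rho)$ and $d'(a,b)=D\det(q_a,q_b)$. The point $(-\rho,-\rho)$ lies on the boundary of the rational polygon $Q$. Hence some nonzero rational linear function $\varphi$ on the plane is nonnegative on all $q_a$. Choose a rational linear function $\psi$ with
$$\varphi(q)\psi(q')-\varphi(q')\psi(q)=D\det(q,q')\qquad\text{for all }q,q'.$$
The numbers $p_a=\varphi(q_a)$ and $w_a=\psi(q_a)$ show that $d'$ is a product form. Finally,
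$$\det(q_a,q_b)=\alpha_a\beta_b-\alpha_b\beta_a+\rho\,(\alpha_a+\beta_b-\alpha_b-\beta_a).$$
Together with (11), this gives
$$\|d-d'\|\le R+4D\rho\le151\max\{R/147,\,D\rho\}.$$
So the better of the two triples satisfies (10). □

The second lemma turns mixtures into chains. Replacing jobs by chains of unit jobs is a standard device for weighted completion time [13, 20]. For a general table we cannot prevent such chains from being interrupted, but we can make the profit from interruptions small.

Let $(N,P)$ be an order with $n$ jobs. For every job $j$, let $y_j\in\mathbb Z^T$ be nonnegative and nonzero, with $\mathrm{len}(y_j)\le L$. Put
$$G(\delta):=\sum_{i<j}\delta_{ij}\,d(y_i,y_j).$$
For an integer $M\ge1$, the *$M$-expansion* replaces job $j$ by a chain of $M$ consecutive *blocks*. Each block contains $(y_j)_t$ jobs of type $t$, for every $t\in T$, in an arbitrary order. The lift of a solution $\delta$ assigns the value $\delta_{ij}$ to every pair formed by a job of chain $i$ and a job of chain $j$.

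**Lemma 10.** *There is a number $K'$, computable from the $M$-expansion in polynomial time, such that:*

*(a) Lifting preserves feasibility for [P-IP] and for [CH-IP]. The lift of $\delta$ has cost $K'+M^2G(\delta)$.*

*(b) Let $\delta'$ be feasible for [P-LP] on the expansion. Then its cost is at least*
$$K'+M^2G(\delta)-Dn^2L^2M$$
*for some $\delta$ that is feasible for [P-LP] on $(N,P)$. If $\delta'$ is integral, so is $\delta$.*

*Proof.* By (3) and (7), the cost of any solution $\delta'$ on the expansion has the form
$$K'+\sum_{i<j}\ \sum_{a\in\text{chain }i}\ \sum_{b\in\text{chain }j}\delta'_{ab}\,d(\tau_a,\tau_b),\tag{12}$$
where $K'$ does not depend on $\delta'$. For the lift of $\delta$, this equals $K'+M^2G(\delta)$. In the lift of an integral solution, a triple with two jobs in the same chain is transitive. A triple from three different chains satisfies the same constraints as the original triple. This proves (a).

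For (b), fix $i<j$. Constraints (6) hold for $\delta'$. So $\delta'_{ab}$ is nonincreasing as $a$ moves forward in chain $i$, and nondecreasing as $b$ moves forward in chain $j$.

Let $\lambda_{rs}$ and $\mu_{rs}$ be the least and the greatest value of $\delta'_{ab}$ with $a$ in block $r$ of chain $i$ and $b$ in block $s$ of chain $j$. By monotonicity, $\mu_{r+1,s-1}\le\lambda_{rs}$. The differences $\mu_{rs}-\lambda_{rs}$ with a given value of $r+s$ therefore add up to at most $1$. Hence
$$\sum_{r,s}(\mu_{rs}-\lambda_{rs})\le2M-1 .$$

In (12), replace every $\delta'_{ab}$ by the value of $\delta'$ on the first jobs of the two blocks containing $a$ and $b$. This changes (12) by at most
$$\binom n2DL^2(2M-1)\le Dn^2L^2M.$$

Now choose one block from every chain, uniformly and independently. Let $\delta$ be the restriction of $\delta'$ to the first jobs of the chosen blocks. These jobs induce a copy of $(N,P)$, so $\delta$ is feasible for [P-LP], and it is integral if $\delta'$ is. The modified expression (12) equals $K'+M^2\,\mathbb E[G(\delta)]$. Some choice of blocks gives at most this expectation. □

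## 6 Proofs of Theorem 1 and Lemma 7

*Proof of Theorem 1.* We begin with the upper bound. Let $d'$ be a product form, and let $\delta$ be optimal for [CH-IP] under $c$. By Proposition 6, there is a solution $\delta^*$ of [P-IP] with
$$\sum_{i<j}(\delta^*_{ij}-\delta_{ij})\,d'(\tau_i,\tau_j)\le0 .$$
By (7), the cost of $\delta^*$ under $c$ exceeds that of $\delta$ by at most $\binom n2\|d-d'\|$. The same argument applies to the linear relaxations. In particular, product tables have gap zero.

Suppose now that $c$ is not a product table. Take $d'$ and $y_1,y_2,y_3$ from Lemma 9, and put $\varepsilon=\|d-d'\|$. Then $\varepsilon>0$ and $\varepsilon\ge\mathrm{dist}(c)$. Multiply the three vectors by a common denominator $L$, and assign them to three unrelated jobs. For a constant $G_0$ we have
$$G(\delta)=G_0+\delta_{12}\,d(y_1,y_2)+\delta_{23}\,d(y_2,y_3)+\delta_{31}\,d(y_3,y_1),$$
and each of the three coefficients is at least $L^2\varepsilon/151$.

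The solution with $\delta_{12}=\delta_{23}=\delta_{31}=0$ is feasible for [CH-IP]. In [P-LP], Constraints (2) and (4) force $\delta_{12}+\delta_{23}+\delta_{31}\ge1$. By Lemma 10, the $M$-expansion satisfies
$$\mathrm{opt}\text{[P-LP]}-\mathrm{opt}\text{[CH-IP]}\ \ge\ \frac{L^2M^2\varepsilon}{151}-9DL^2M .$$
The left side bounds from below both the difference between the two integer programs and the difference between the two linear programs.

The expansion consists of three chains and has at most $3LM$ jobs. Letting $M$ grow shows that both gaps are at least $\varepsilon/1359$. □

*Proof of Lemma 7.* After scaling, $c$ is integral. We look for an integer $\kappa\ge1$ and nonzero, nonnegative integer vectors $y_j$ with
$$d(y_i,y_j)=\kappa\,(p_iw_j-p_jw_i).\tag{13}$$

In case (B), choose types $s,t$ with $\kappa:=d(s,t)>0$. Put $y_j=p_je_s+w_je_t$ and $L=2U$.

In case (A), Lemma 9 provides nonnegative integer vectors $z_1,z_2,z_3$ for which $d(z_1,z_2)$, $d(z_2,z_3)$ and $d(z_3,z_1)$ are positive. The vector
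$$x=d(z_2,z_3)\,z_1+d(z_3,z_1)\,z_2+d(z_1,z_2)\,z_3$$
satisfies $d(x,z_1)=d(x,z_2)=0$. Put
$$u=\mathrm{len}(x)\,z_1-\mathrm{len}(z_1)\,x,\qquad v=\mathrm{len}(x)\,z_2-\mathrm{len}(z_2)\,x .$$
Then $\mathrm{len}(u)=\mathrm{len}(v)=0$ and $d(x,u)=d(x,v)=0$. Moreover,
$$\kappa:=d(u,v)=\mathrm{len}(x)^2\,d(z_1,z_2)>0.$$

The supports of $u$ and $v$ lie in the support of $x$. So some positive integer multiple $\hat x$ of $x$ satisfies $\hat x_t\ge|u_t|+|v_t|$ for all $t$. All these vectors depend only on $c$. Now set
$$y_j=U\hat x+p_ju+w_jv .$$
These vectors are nonnegative and satisfy (13). They all have $\mathrm{len}(y_j)=L:=U\,\mathrm{len}(\hat x)$.

In both cases, (13) and (2) show that $G(\delta)$ differs from $\kappa F(\delta)$ by the constant $\kappa\sum_{i<j}p_jw_i$. Let $I'$ be the $M$-expansion with $M=8Dn^2L^2$, and put
$$\Lambda=\kappa M^2,\qquad K=K'-\Lambda\sum_{i<j}p_jw_i .$$
Part (a) follows from Lemma 10(a). The error term in Lemma 10(b) equals $M^2/8\le\Lambda/8$, which gives (b). In case (A) every replacing chain has $LM$ jobs, which gives (c). □

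## 7 Size of Exact Formulations

The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\mathrm{tr}(V_iW_j)$ with positive semidefinite $r\times r$ matrices $V_i$ and $W_j$. Adding a nonnegative constant to each row raises the psd rank by at most one. We use three known facts.

**Theorem 11.**

*(a) [5] If there is an exact semidefinite formulation of size $r$, then the matrix with entries $\mathrm{cost}_\tau(\pi)-\mathrm{opt}(\tau)$ has psd rank at most $r+1$.*

*(b) [14] Let $f:\{0,1\}^k\to\mathbb R_{\ge0}$ not agree on $\{0,1\}^k$ with any sum of squares of polynomials of degree at most $g$. Consider the matrix with entries $f(\xi|_A)$, where $A$ ranges over the $k$-subsets of $\{1,\dots,n\}$ and $\xi$ over $\{0,1\}^n$. For fixed $f$, its psd rank is $\Omega\big((n/\log n)^{g/2}\big)$.*

*(c) [11], see also [14]. For odd $k\ge3$ there is a linear functional on the real functions on $\{0,1\}^k$ that maps $1$ to $1$, maps $(\sum_i\xi_i-k/2)^2$ to $0$, and is nonnegative on squares of polynomials of degree at most $(k-1)/2$.*

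*Proof of Theorem 2(c).* Fix an odd $k\ge3$. For a $k$-subset $A$ of $\{1,\dots,n\}$, let $a$ be its incidence vector and put $I_A=I(a,2)$. Identify the maps $\sigma$ with the vectors $\xi\in\{0,1\}^n$. Since $k$ is odd, Lemma 8 gives
$$F(\pi_\xi)-\mathrm{opt}(I_A)=\Big(\sum_{i\in A}\xi_i-\frac k2\Big)^2-\frac14 .$$

Apply Lemma 7 to every $I_A$ with $U=k^2$. By part (c), the resulting instances $I'_A$ have the same order and the same $\Lambda$, and differ only in their types. This order is a union of disjoint chains with $O(n^3)$ jobs, for fixed $k$. The lifts $\pi'_\xi$ do not depend on $A$. By parts (a) and (b),
$$\frac{\mathrm{cost}_A(\pi'_\xi)-\mathrm{opt}(I'_A)}{\Lambda}=\Big(\sum_{i\in A}\xi_i-\frac k2\Big)^2-\frac14+\varepsilon_A,\qquad 0\le\varepsilon_A\le\frac18 .$$

Add $1/8-\varepsilon_A$ to row $A$. The result is the matrix of Theorem 11(b) for
$$f(\xi)=\Big(\sum_{i=1}^k\xi_i-\frac k2\Big)^2-\frac18 .$$
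This function is positive on $\{0,1\}^k$, but the functional of Theorem 11(c) maps it to $-1/8$. So Theorem 11(b) applies with $g=(k-1)/2$.

By Theorem 11(a), every exact formulation for our order has size $\Omega\big((n/\log n)^{(k-1)/4}\big)$. As $k$ is arbitrary, no polynomial in the number of jobs bounds these sizes. □

## 8 Oriented Trees

*Proof of Theorem 3.* Take an instance of Equal Sums. After doubling, $B$ and all $a_i$ are even. Put $S=mB$ and $H=m^2S^3+1$. For $1\le i\le n$ and $1\le k\le m-1$, let
$$u_{ik}=a_i(S-kB)-\tfrac12a_i^2 .$$
This is a positive integer, because $a_i\le B\le S-kB$. Create jobs with the following pairs (length, weight):
$$X_i:(Ha_i,0),\qquad Y_{ik}:(u_{ik},Ha_i),\qquad Z:(0,H^2).$$
The precedence constraints are $X_i\prec Y_{ik}$ and $X_i\prec Z$.

The Hasse diagram is a tree. Every maximal job is preceded by one of the $X_i$ or by all of them, so the order is convex bipartite. Deleting $Z$ leaves disjoint stars, which form a series-parallel order. All numbers are polynomially bounded.

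The weighted completion time differs from $F$ by a constant. The pairs $(X_i,Z)$ contribute $H^3S$ to $F$. The jobs $Y_{ik}$ have total length at most $mS^2$ and total weight at most $HmS$, so the pairs among them contribute less than $H^2$.

For a schedule $\pi$, let $E_k$ be the set of indices $j$ for which $Y_{jk}$ precedes $Z$. Then
$$\left\lfloor\frac{F(\pi)-H^3S}{H^2}\right\rfloor=\sum_{k=1}^{m-1}\Phi_k,\qquad 
\Phi_k:=\sum_{i,j}a_ia_j\,[X_i\text{ precedes }Y_{jk}]+\sum_{j\in E_k}u_{jk}.$$
Hence the optimal cost determines the minimum of $\sum_k\Phi_k$.

Put $b_k=\sum_{j\in E_k}a_j$. Let $R_k$ be the sum of $a_ia_j$ over all $i\notin E_k$ and $j\in E_k$ such that $X_i$ precedes $X_j$.

If $j\notin E_k$, then $Y_{jk}$ follows $Z$, and hence follows every $X_i$. If $j\in E_k$, then $Y_{jk}$ follows $X_j$ and every $X_i$ placed before $X_j$. Therefore
$$
\begin{aligned}
\Phi_k&\ge S(S-b_k)+\frac12\Big(b_k^2+\sum_{j\in E_k}a_j^2\Big)+R_k+b_k(S-kB)-\frac12\sum_{j\in E_k}a_j^2\\
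&=S^2-\frac12k^2B^2+\frac12(b_k-kB)^2+R_k .
\end{aligned}\tag{14}
$$
In particular, $\sum_k\Phi_k\ge\Phi^*:=\sum_k\big(S^2-\frac12k^2B^2\big)$.

Suppose that a schedule attains $\Phi^*$. Then $b_k=kB$ and $R_k=0$ for all $k$. Since all $a_i$ are positive, $R_k=0$ says that $E_k$ is an initial segment of the order in which the jobs $X_i$ are scheduled. This order thus has initial segments of sums $B,2B,\dots,(m-1)B$. They cut the numbers into $m$ groups of sum $B$.

Conversely, let $N_1,\dots,N_m$ be such groups. Schedule the jobs $X_j$ group by group. For $j\in N_s$, place the jobs $Y_{jk}$ with $k\ge s$ immediately after $X_j$. Then schedule $Z$, followed by the remaining jobs. Now $E_k=N_1\cup\dots\cup N_k$, and (14) holds with equality, with $b_k=kB$ and $R_k=0$. So $\Phi^*$ is attained, and (a) follows.

For (b), apply case (B) of Lemma 7 to this instance. Replacing the jobs of an oriented tree by chains gives another oriented tree, and (9) recovers the optimal value. □

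## 9 Open Problems

Our results concern costs on pairs of jobs. It would be interesting to classify tables on ordered triples of types, which include the weighted sum of squared completion times. We also do not know whether the discounted objective $\sum_j w_j(1-e^{-rC_j})$ can be minimized in polynomial time on two-dimensional orders. Finally, the constants in Theorem 1 have not been optimized, and one may ask for an exact expression for $\mathrm{gap}(c)$.
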